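\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A Lorenz Law for the Symmetric Equilibria of the Lowest Unique Positive Integer Game in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For many players, the symmetric equilibrium of the lowest unique positive integer game has been understood under the assumption that the number of players, $N$, is Poisson distributed. We remove this assumption. Suppose that all positive integers may be chosen, and that $N$ has finite mean and is large with high probability. We prove that the quantile function of every symmetric equilibrium is then asymptotically the generalized Lorenz curve of $N/\ln N$. Every nonincreasing density arises as a limit shape, and the Poisson profile with mean $n$ is correct to second order exactly when $N-n=o(n/\ln n)$ in probability. We also solve, for large $n$, the original game with exactly $n$ players and at least $n$ numbers. Its symmetric equilibria lie at total variation distance $(1+o(1))\ln n/(\sqrt{e}\,n)$ from the Poisson solution, their cutoff comes half a number earlier, and they lose a fraction $(1+o(1))/n$ of the prize.
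\end{abstract}

\section{Introduction}

When players are rewarded for avoiding each other, a good choice depends on how crowded the game is. The \emph{lowest unique positive integer} (LUPI) game~\cite{zeng} is a simple instance: everybody names a positive integer, and the prize goes to the smallest integer that was named exactly once. The game has been run as a national lottery~\cite{ostling} and as an online auction~\cite{pigolotti}, with thousands of participants. To compare theory with such data, one needs the symmetric Nash equilibrium (NE) of a large population.

For a fixed number $n$ of players, the case $n=3$ was solved in Ref.~\cite{flitney}. Baek and Bernhardsson~\cite{baek} derived the equilibrium equations for general $n$ and solved them numerically up to $n=12$. They observed that the NE pays less than the uniform strategy, and raised the question of how the strategy $\vec p_{\rm NE}$ and the scaled payoff $nW_{\rm NE}$ behave as $n\to\infty$. Further numerical solutions are found in Refs.~\cite{rapoport,ostling}.

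Analytic progress has come from letting the number of players be Poisson distributed~\cite{myerson}, which makes the occupancies of different numbers independent. Ref.~\cite{ostling} proved that this game has a unique equilibrium and gave a recursion for it, and Ref.~\cite{pigolotti} found the initial value of the recursion when all positive integers are allowed. If the mean population is $\lambda$, the expected number of players on $k$ is
\begin{equation}
\phi_k(\lambda)=\ln x_k,\qquad x_1=\lambda+1,\qquad x_{k+1}=x_k-\ln x_k ,
\label{eq:poisson}
\end{equation}
and the payoff is $1/(\lambda+1)$. This solution has a sharp cutoff near $\lambda/\ln\lambda$~\cite{pigolotti} and becomes uniform on that scale~\cite{srinivasan}. The Poisson auction is treated in Ref.~\cite{mohlin}.

However, the auctions in Ref.~\cite{pigolotti} had a fixed number of bids, while participation in the lottery of Ref.~\cite{ostling} fluctuated much more than a Poisson variable. In both situations the independence behind Eq.~(\ref{eq:poisson}) is lost, and we know of no published proof that the equilibrium stays close to it.

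We here determine the large-population equilibrium for an arbitrary law of the number of players with finite mean, when all positive integers are allowed (Theorems~\ref{th:local} and~\ref{th:lorenz}). We then locate the size of fluctuations at which the Poisson profile starts to fail (Theorem~\ref{th:window}). Finally, we answer the question of Ref.~\cite{baek}, including the leading difference between the fixed and the Poisson games (Theorem~\ref{th:fixed}).

\section{Equilibrium}

Let the number of players $N$ be a random variable with $\E N<\infty$ and $\P(N\ge3)>0$. We call its distribution the \emph{population law}. The players know this law but not the value of $N$. They draw their numbers independently from a common strategy $\vec p=(p_1,p_2,\ldots)$ on $\{1,\ldots,K\}$, where $K=\infty$ unless stated otherwise. Throughout, $C$ and $\gamma$ denote positive absolute constants that may change from line to line.

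Let $\nu_k$ be the number of players on $k$, and let $A_k$ be the event that $\nu_j\ne1$ for all $j<k$. We write $\P_m$ for probabilities with exactly $m$ players. In a game of $m$ players, one who chooses $k$ wins with probability
\[
c_k(m)=\P_{m-1}(A_k,\ \nu_k=0).
\]
A participant is more likely to find herself in a large game, so the number $N'$ of her opponents has the law $\P(N'=m-1)=m\P(N=m)/\E N$~\cite{myerson}. Her payoff from $k$ is therefore
\[
c_k=\E[Nc_k(N)]/\E N .
\]
We call $\vec p$ an \emph{equilibrium} if every $k$ with $p_k>0$ maximizes $c_k$, and denote the maximum by $c=W_{\rm NE}$. Thus all equilibria in this paper are symmetric.

Let $V$ be the winning number, with $V=\infty$ if nobody wins, and put $q=\P(V=\infty)$. Since $\P_m(V=k)=mp_kc_k(m)$, an equilibrium satisfies
\begin{equation}
c\,\E N=1-q,\qquad \P(V=k)=(1-q)p_k .
\label{eq:match}
\end{equation}
That is, the winning number is distributed like the players' own choices. This fact and the following lemma are known for the Poisson game~\cite{ostling,pigolotti}.

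\begin{lemma}\label{lem:basic}
For $2\le K\le\infty$, an equilibrium exists. Every equilibrium has $p_k>0$ and $c_k=c$ for all available $k$, and $p_k$ is nonincreasing in $k$.
\end{lemma}

\begin{proof}
All occupancies in this proof refer to the $N'$ opponents. If $p_k+p_{k+1}>0$, then
\begin{align*}
c_{k+1}-c_k&=\P(A_k,\nu_k\ge2,\nu_{k+1}=0)-\P(A_k,\nu_k=0,\nu_{k+1}\ge1)\\
&=\sum_{r\ge2}\alpha_rp_k^r-\sum_{r\ge1}\alpha_rp_{k+1}^r ,
\end{align*}
where $\alpha_r=\E\big[\binom{N'}{r}\P_{N'-r}(A_k,\nu_k=\nu_{k+1}=0)\big]\ge\P(N'=r)$. Fix $r\ge2$ with $\P(N'=r)>0$. The difference is negative if $p_{k+1}>p_k$, and positive if $p_k>0=p_{k+1}$. Both cases contradict equilibrium, which proves the second sentence of the lemma.

For finite $K$, existence follows from Kakutani's theorem. For $K=\infty$, take equilibria $\vec p^{\,K}$ of the finite games, with payoffs $c^K$. Pass to a subsequence along which $c^K\to c$ and $\vec p^{\,K}\to\vec p$ pointwise, and place the missing mass $\theta=1-\sum_kp_k$ above all integers. Both $c_k$ and $\P(A_k)$ are continuous functions of $p_1,\ldots,p_k$ alone. Hence $c_k=c$ for every $k$ under $\vec p$, and $\P(A_k)\to c$ because $p_k\to0$.

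If $r$ opponents choose distinct numbers in $[j,K)$, then $A_j$ holds and $A_K$ fails. Since $p_i^K\le1/i$, we obtain
\[
c^K\le\P^K(A_K)\le\P^K(A_j)-\P(N'=r)\Big[\Big(\sum_{j\le i<K}p_i^K\Big)^r-\frac{r^2}{j}\Big].
\]
Letting $K\to\infty$ and then $j\to\infty$ gives $c\le c-\P(N'=r)\theta^r$. So $\theta=0$, and $\vec p$ is an equilibrium.
\end{proof}

\subsection{An arbitrary population law}

A population of size $m$ leaves a single player on $k$ with probability about $mp_ke^{-mp_k}$. This is comparable to $p_k$ when $mp_k\approx\ln m$. We will show that in equilibrium the winner is almost always found at this level, whichever value $N$ takes. We first need to know that crowded numbers are insensitive to small changes in the population.

\begin{lemma}\label{lem:couple}
Let $\vec p$ be any strategy, let $m\ge3$, and suppose that $mp_j\ge\frac45\ln m$ for all $j<k$. Then
\begin{equation}
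\P_m(A_k)=\exp\Big(-\sum_{j<k}mp_je^{-mp_j}\Big)+O(m^{-1/6}).
\label{eq:hazard}
\end{equation}
If in addition $mp_k\le\ln m$, then
\begin{equation}
\P_m(A_k)=\frac{c_k(m)}{(1-p_k)^{m-1}}+O(m^{-1/6}).
\label{eq:vacant}
\end{equation}
The implied constants are absolute.
\end{lemma}

\begin{proof}
We may assume that $m$ is large. Take an infinite sequence of independent draws from $\vec p$, and let $I_r$ be the indicator of $A_k$ for the first $r$ draws. We can have $I_{r+1}\ne I_r$ only if draw $r+1$ falls on some $j<k$ that holds at most one of the earlier draws. For $|r-m|\le m^{3/5}$ and $\tau=4\ln m/(5m)$, this has probability at most
\[
\P(\mathrm{Bin}(r,\tau)\le1)=O(m^{-4/5}\ln m).
\]
So $I_r$ is constant on this window, except with probability $O(m^{-1/5}\ln m)$. Consequently, $\E I_\rho=\P_m(A_k)+O(m^{-1/6})$ for any random index $\rho$ that lies in the window with probability $1-O(m^{-1/5})$.

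First let $\rho$ be an independent Poisson variable of mean $m$, which qualifies by Chebyshev's inequality. Then $\E I_\rho=\prod_{j<k}(1-mp_je^{-mp_j})$. This differs from the exponential in Eq.~(\ref{eq:hazard}) by at most $\max_{j<k}mp_je^{-mp_j}=O(m^{-4/5}\ln m)$.

Next let $\rho$ be the time of the $(m-1)$th draw different from $k$. The nonnegative variable $\rho-(m-1)$ has mean $(m-1)p_k/(1-p_k)=O(\ln m)$, so $\rho$ qualifies by Markov's inequality. Now $\E I_\rho=\P_{m-1}(A_k\mid\nu_k=0)$, which gives Eq.~(\ref{eq:vacant}).
\end{proof}

\begin{theorem}\label{th:local}
Let $K=\infty$ and $0<\epsilon\le1$. Let $\mathcal G$ be the event that $N\ge3$, there is a winner, and
\[
-(2+\epsilon)\ln\ln N\ \le\ Np_V-\ln N\ \le\ \epsilon\ln\ln N .
\]
There is a constant $C_\epsilon$, depending only on $\epsilon$, such that
\[
\P(N\ge M,\ \mathcal G\text{ fails})\le C_\epsilon(\ln M)^{-\epsilon}
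\]
for every population law, every equilibrium and every $M\ge3$.
\end{theorem}

\begin{proof}
We may assume that $M$ is large. For any strategy,
\begin{equation}
\P_m(V=k)\le mp_k(1-p_k)^{m-1}\le p_k\,e^{1+\ln m-mp_k}.
\label{eq:upper}
\end{equation}
Sum this over those $k$ with $mp_k>\ln m+\epsilon\ln\ln m$. Given $N=m\ge M$, the upper bound in $\mathcal G$ is thus violated with probability at most $e(\ln M)^{-\epsilon}$.

For the remaining ways to fail, put $\ell(m)=\ln m-(2+\epsilon)\ln\ln m$. Divide the population sizes into the blocks
\[
J_i=\{m:\ i\le\ln^2m<i+1\},\qquad i\ge\lfloor\ln^2M\rfloor .
\]
Let $m_i=e^{\sqrt i}$ and $\tau_i=(\ell(m_i)+1)/m_i$. For $m\in J_i$ we have $1\le m/m_i\le1+1/\sqrt i$ and $\ell(m_i)\le\ell(m)\le\ell(m_i)+1\le\sqrt i$. Therefore
\[
\ell(m)\le m\tau_i\le\ell(m)+2 .
\]
Let $k(i)$ be the first $k$ with $p_k<\tau_i$. If $N=m\in J_i$ and either $V=\infty$ or $mp_V<\ell(m)$, then $A_{k(i)}$ occurs. Both hypotheses of Lemma~\ref{lem:couple} hold at $k(i)$, and
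\[
(1-p_{k(i)})^{-(m-1)}\le Ce^{\ell(m)}\le Cm\,i^{-1-\epsilon/2}.
\]
Averaging Eq.~(\ref{eq:vacant}) over the block gives
\[
\P(N\in J_i,\ A_{k(i)})\le Ci^{-1-\epsilon/2}\,\E[Nc_{k(i)}(N)]+CM^{-1/6}\,\P(N\in J_i).
\]
Choosing $k(i)$ is not a profitable deviation, so the expectation on the right is at most $c\,\E N\le1$. Summing over $i$ completes the proof.
\end{proof}

The coefficient $2$ is the best possible. To see this, let $M$ be an integer and let $N=\lfloor e^Z\rfloor$, with $Z$ uniform on $[\ln M,2\ln M]$. Put $t=\beta\ln\ln(M^2)$ with $0<\beta<2$. For any $x$, the condition $|Nx-\ln N|\le t$ confines $\ln N$ to an interval of length $O(t/\ln M)$, so it has probability $O(t/\ln^2M)$. By Eq.~(\ref{eq:upper}), there is a winner with $|Np_V-\ln N|\le t$ with probability only $O(te^t/\ln^2M)$, which tends to zero.

Theorem~\ref{th:local} gives the distribution of $p_V$, and Eq.~(\ref{eq:match}) says that $V$ is itself a sample from $\vec p$. These two facts determine the strategy. For $0<u<1$, define the quantile functions
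\[
\kappa(u)=\min\{k:\ p_1+\cdots+p_k\ge u\},\qquad Q_Y(u)=\inf\{y:\ \P(Y\le y)\ge u\},
\]
where $Y$ is any random variable. The \emph{generalized Lorenz curve} of $Y$ is
\[
\mathcal L_Y(u)=\int_0^uQ_Y(v)\,dv ,
\]
that is, the usual Lorenz curve~\cite{gastwirth} before division by the mean. Put $h(m)=m/\ln m$ for $m\ge3$ and $h(m)=h(3)$ for $m<3$, so that $h$ is nondecreasing.

\begin{theorem}[Lorenz law]\label{th:lorenz}
Let $K=\infty$. For every $\delta\in(0,\frac12)$ there is an $M$ with the following property. If the population law satisfies $\P(N<M)\le\delta/2$, then for every equilibrium and all $u\in(\delta,1-\delta)$,
\begin{gather}
(1-\delta)\,Q_{h(N)}(u-\delta)\le 1/p_{\kappa(u)}\le(1+\delta)\,Q_{h(N)}(u+\delta),\label{eq:height}\\
(1-\delta)\,\mathcal L_{h(N)}(u-\delta)\le\kappa(u)\le1+(1+\delta)\,\mathcal L_{h(N)}(u+\delta).\label{eq:lorenz}
\end{gather}
\end{theorem}

\begin{proof}
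Let $X=V$ if there is a winner, and let $X$ be an independent draw from $\vec p$ otherwise. By Eq.~(\ref{eq:match}), $X$ has exactly the law $\vec p$. On an enlarged probability space we may thus write $X=\kappa(U)$, with $U$ uniform on $(0,1)$. By Lemma~\ref{lem:basic}, the function $u\mapsto1/p_{\kappa(u)}$ is nondecreasing. It is also left-continuous, so it is the quantile function of $1/p_X$.

For $M$ large enough, Theorem~\ref{th:local} with $\epsilon=1$ shows that
\begin{equation}
\P\big((1-\delta)h(N)\le1/p_X\le(1+\delta)h(N)\big)\ge1-\delta .
\label{eq:ratio}
\end{equation}
Whenever $\P(Y\le Z)\ge1-\delta$, we have $Q_Y(u)\le Q_Z(u+\delta)$. This gives the lower bound in Eq.~(\ref{eq:height}) for all $u>\delta$, and the upper bound for all $u<1-\delta$. Finally, $\kappa$ takes each value $k$ on an interval of length $p_k>0$, so
\[
\kappa(u)=\Big\lceil\int_0^u\frac{dv}{p_{\kappa(v)}}\Big\rceil .
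\]
Integrating the two bounds yields Eq.~(\ref{eq:lorenz}).
\end{proof}

Let us now consider a sequence of population laws, indexed by a scale $n\to\infty$, with any choice of equilibria. We usually omit the index.

\begin{corollary}\label{cor:shape}
Let $K=\infty$, and suppose that $N/n$ converges in law to a variable $Y$ with values in $(0,\infty)$. Then
\[
\frac{\ln n}{n}\,\kappa(u)\to\mathcal L_Y(u)\qquad(0<u<1),
\]
and $(N/n,\,V\ln n/n)$ converges in law to $(Q_Y(U),\mathcal L_Y(U))$, with $U$ uniform. Every nonincreasing probability density on $(0,\infty)$ is the density of the limit $\mathcal L_Y(U)$ for exactly one law of $Y$, and every law of $Y$ occurs.
\end{corollary}

\begin{proof}
We have $(\ln n/n)Q_{h(N)}(v)\to Q_Y(v)$ at the continuity points of $Q_Y$. By monotonicity, the convergence is bounded on each $(0,u]$. Since $N\to\infty$ in probability, we may let $\delta\to0$ in Theorem~\ref{th:lorenz}. Equation~(\ref{eq:lorenz}) then gives the first claim. Equation~(\ref{eq:height}) gives $\ln n/(np_{\kappa(u)})\to Q_Y(u)$ for almost every $u$, so $N/n-Q_Y(U)\to0$ in probability by Eq.~(\ref{eq:ratio}). Also $V=\kappa(U)$ with probability $1-q$, and $q\to0$ by Theorem~\ref{th:local}. This proves the joint limit.

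A law on $(0,\infty)$ has a nonincreasing density exactly when its quantile function is convex, strictly increasing and zero at $0+$. The left derivative of such a function is $Q_Y$ for a unique law of $Y$ on $(0,\infty)$. Any such law is realized by $N=3+\lfloor n\min(Y,n)\rfloor$.
\end{proof}

For example, suppose that the population is $n/2$ or $3n/2$ with equal probabilities. In units of $n/\ln n$, the limiting strategy spreads one half of its mass evenly over $[0,\frac14]$ and the other half over $[\frac14,1]$. The winner comes from the first interval when the turnout is low, and from the second when it is high. In general, the limit is uniform if and only if $Y$ is constant. It is exponential with mean $a$ if and only if $\P(Y>y)=a/y$ for $y\ge a$.

\subsection{Range of validity of the Poisson profile}

If $N/n\to1$, the leading order no longer distinguishes between population laws. We therefore look at the second-order profile
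\[
g_n(u)=np_{\kappa(u)}-\ln n .
\]
In the Poisson game of mean $n$, Eq.~(\ref{eq:poisson}) reads $np_k=\ln(1+n\sum_{j\ge k}p_j)$, and so $g_n(u)\to\ln(1-u)$. From now on we write $L=\ln n$.

\begin{theorem}\label{th:window}
Let $K=\infty$, suppose that $N\to\infty$ in probability, and put $\xi_n=(N-n)L/n$.
\begin{itemize}
\item[(a)] If $\xi_n$ converges in law to a real variable $\xi$, and $\Phi(s)=\E\exp(-se^{-\xi})$, then
\[
g_n(u)\to\ln\!\big[-\Phi'\big(\Phi^{-1}(1-u)\big)\big]\qquad(0<u<1).
\]
\item[(b)] We have $g_n(u)\to\ln(1-u)$ for all $u\in(0,1)$ if and only if $\xi_n\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Assume either that $\xi_n$ converges in law to a real variable or that $g_n(u)\to\ln(1-u)$ for all $u$. Then $N/n\to1$ in probability. This is immediate in the first case. In the second case $h(n)p_X\to1$ in probability, so $h(N)/h(n)\to1$ by Eq.~(\ref{eq:ratio}). In both cases Eq.~(\ref{eq:height}) now gives $g_n(u)=o(L)$ for each $u$.

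Fix $u$ and put $k=\kappa(u)$. Since $q\to0$ and $p_k\to0$, Eq.~(\ref{eq:match}) gives $\P(A_k)\to1-u$. With probability tending to one, $Np_j\ge\frac45\ln N$ for all $j\le k$. Then Eq.~(\ref{eq:hazard}) applies, and its sum differs by at most $Np_ke^{-Np_k}=o(1)$ from
\begin{align*}
\Lambda_n&=\int_0^uNe^{-Np_{\kappa(v)}}\,dv\\
&=\frac Nn\int_0^u\exp\Big[-g_n(v)-\xi_n\Big(1+\frac{g_n(v)}L\Big)\Big]dv .
\end{align*}
We conclude that
\begin{equation}
\E e^{-\Lambda_n}\to1-u .
\label{eq:master}
\end{equation}
Put $B_n(u)=\int_0^ue^{-g_n(v)}dv$, and suppose that $\xi_n$ lies in a fixed bounded set. On $(0,u]$ we have $g_n(v)\ge g_n(u)=o(L)$. Where $g_n(v)\le\sqrt L$, the last integrand in $\Lambda_n$ is therefore $(1+o(1))e^{-\xi_n-g_n(v)}$. Elsewhere, both this integrand and $e^{-g_n(v)}$ are uniformly $o(1)$. Hence, uniformly for bounded $\xi_n$,
\begin{equation}
\Lambda_n=(1+o(1))\,e^{-\xi_n}B_n(u)+o(1).
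\label{eq:factor}
\end{equation}

(a) Equations~(\ref{eq:master}) and (\ref{eq:factor}) give $\E\exp(-e^{-\xi_n}B_n(u))\to1-u$. The Laplace transforms of $e^{-\xi_n}$ converge uniformly on $[0,\infty)$ to $\Phi$, which decreases continuously and strictly from $1$ to $0$. So $B_n(u)\to\Phi^{-1}(1-u)$ for every $u$. The function $B_n$ is convex with left derivative $e^{-g_n}$, and the limit is differentiable on $(0,1)$. The derivatives therefore converge, which is the claim.

(b) Sufficiency is the case $\xi=0$ of (a). Conversely, let $g_n(u)\to\ln(1-u)$ for all $u$. Then $B_n(u)\to s=-\ln(1-u)$ by bounded convergence. Take a subsequence along which $\xi_n$ converges in law to some $\xi$ in $[-\infty,\infty]$. Along any values of $N$ with $N/n\to1$ and $\xi_n\to x$, we have $\Lambda_n\to se^{-x}$. For finite $x$ this is Eq.~(\ref{eq:factor}), and for $x=\pm\infty$ it follows from $1+g_n(v)/L\ge\frac12$. Thus Eq.~(\ref{eq:master}) gives $\E\exp(-se^{-\xi})=e^{-s}$ for every $s>0$, which forces $\xi=0$ almost surely.
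\end{proof}

\subsection{A fixed number of players}

We turn to the game with exactly $n$ players. We allow any $K$ with $n\le K\le\infty$, so that the case $K=n$ of Refs.~\cite{zeng,flitney,baek} is included, and we set $p_k=0$ for $k>K$. Here the equilibrium can be followed at every number, through the cutoff.

\begin{theorem}\label{th:fixed}
Let $N=n$. As $n\to\infty$, the following hold uniformly over $n\le K\le\infty$ and over all equilibria.
\begin{itemize}
\item[(a)] Uniformly in $k$,
\[
np_k=\ln\Big(1+n\sum_{j\ge k}p_j\Big)+O\Big(\frac{\ln^4n}{n}\Big).
\]
\item[(b)] The payoff satisfies
\[
\frac1{W_{\rm NE}}=n+1+\frac{\frac12\ln^2n-\ln n+O(1)}{n}.
\]
\item[(c)] The total variation distance from the Poisson solution is
\[
\frac12\sum_k\Big|p_k-\frac{\phi_k(n)}n\Big|=\frac{\ln n+O(\ln\ln n)}{\sqrt e\;n}.
\]
\item[(d)] We have $\sup_k|np_k-\phi_k(n-\frac12\ln n)|\to0$, whereas $\sup_k|np_k-\phi_k(n)|>0.15$ for all large $n$.
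\end{itemize}
\end{theorem}

In Eq.~(\ref{eq:poisson}), lowering $\lambda$ by $\ln(\lambda+1)$ shifts the solution by exactly one number. In this sense, (d) says that fixing the population moves the cutoff half a number down.

Ref.~\cite{baek} computes $c_k$ by deleting from $(\sum_jp_j)^{n-1}$ the terms that are linear in one of $p_1,\ldots,p_{k-1}$, or that contain $p_k$. The resulting expression has exponentially many terms. In an exponential generating function, however, each deletion acts on a separate factor, and this is our starting point. Put
\[
f_j=np_j,\qquad w_j=f_je^{-f_j},\qquad S_k=\prod_{j<k}(1-w_j),\qquad S_*=\prod_j(1-w_j),
\]
\[
H_k(z)=e^{-f_k(z-1)}\prod_{j<k}\frac{1-f_jze^{-f_jz}}{1-w_j},\qquad
H_*(z)=\prod_j\frac{1-f_jze^{-f_jz}}{1-w_j}.
\]
Let the $\nu_j$ be independent Poisson variables of means $f_j$. Their sum equals each of $n$ and $n-1$ with probability $\pi_n=e^{-n}n^n/n!\ge\gamma/\sqrt n$. Given the sum, they are the occupancies of that many players. The probability generating function of the sum is $G_k=e^{n(z-1)}H_k$ given $A_k$ and $\nu_k=0$, and it is $G_*=e^{n(z-1)}H_*$ given that no $\nu_j$ equals one. Writing $[z^m]$ for the coefficient of $z^m$, we obtain for every available $k$
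\begin{equation}
\begin{aligned}
c&=e^{-f_k}S_kR_k, & R_k&=\pi_n^{-1}[z^{n-1}]G_k,\\
q&=S_*R_*, & R_*&=\pi_n^{-1}[z^n]G_* .
\end{aligned}
\label{eq:exact}
\end{equation}

We need some rough bounds first. Since $p_n\le1/n$, there is a first $k\le n$ with $f_k<\frac45L$. At this $k$, Eq.~(\ref{eq:vacant}) and $c\le1/n$ give
\[
1-nc=q\le\P_n(A_k)\le Cn^{4/5}c+O(n^{-1/6})\to0 .
\]
As $R_k\le1/\pi_n$, it follows that $e^{-f_k}S_k\ge c\pi_n\ge n^{-2}$ for every $k$ when $n$ is large. Hence
\begin{equation}
f_k\le2L,\qquad\sum_jw_j\le2L+1,\qquad\sum_{j:\,f_j<2}f_j\le e^2\sum_jw_j=O(L).
\label{eq:rough}
\end{equation}
In particular, at least $n/(3L)$ indices have $f_j\ge2$. If $K$ is finite, at least $n/2$ available indices have $f_j<2$, so monotonicity gives $f_K=O(L/n)$.

The next lemma is an instance of analytic de-Poissonization~\cite{jacquet}. We prove it directly because our generating functions depend on $n$.

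\begin{lemma}\label{lem:expand}
Let $a_k,b_k$ be the first and second derivatives of $\ln H_k$ at $z=1$, and define $a_*,b_*$ from $H_*$ in the same way. Then, uniformly in $k$, we have $a_k,a_*=O(L^2)$, $b_k,b_*=O(L^3)$, and
\begin{align*}
R_k&=1-\frac{a_k^2+b_k+2a_k}{2n}+O(L^6n^{-3/2}),\\
R_*&=1-\frac{a_*^2+b_*}{2n}+O(L^6n^{-3/2}).
\end{align*}
\end{lemma}

\begin{proof}
We drop the subscripts $k$ and $*$. For $|z-1|\le1/(10L)$ we have $|f_jze^{-f_jz}|\le2w_j\le2/e$. By Eq.~(\ref{eq:rough}), $\ln H$ is analytic and $O(L)$ on this disk, and it vanishes at $1$. Cauchy's estimates give the bounds on $a$ and $b$, and show that $H$ is bounded on $|z-1|\le L^{-2}$. Therefore
\begin{equation}
H(z)=1+a(z-1)+\tfrac12(a^2+b)(z-1)^2+O(L^6|z-1|^3)
\label{eq:taylor}
\end{equation}
for $|z-1|\le\frac12L^{-2}$.

Now let $z=e^{i\theta}$ with $|\theta|\le\pi$. Then $G(z)$ is the product of the characteristic functions of the conditioned $\nu_j$. Suppose that $f_j\ge2$ and that $\nu_j$ is not conditioned to vanish. By Stirling's formula, each of the values $\lceil f_j\rceil$ and $\lceil f_j\rceil+1$ has probability at least $\gamma/\sqrt L$. The squared modulus of the $j$th factor is then at most $1-\gamma(1-\cos\theta)/L$. There are at least $n/(3L)-1$ such factors, so
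\[
|G(e^{i\theta})|\le\exp(-\gamma n\theta^2/L^2).
\]
We also have $|e^{n(z-1)}|\le e^{-\gamma n\theta^2}$.

In Cauchy's integral for a coefficient of $G$, replace $H$ by the quadratic polynomial in Eq.~(\ref{eq:taylor}). The range $|\theta|>L^2/\sqrt n$ contributes $O(e^{-\gamma L^2})$ both before and after the replacement. On the remaining range the error is $O(L^6\int|\theta|^3e^{-\gamma n\theta^2}d\theta)=O(L^6n^{-2})$. It remains to read off the coefficients of $\pi_n^{-1}(z-1)^re^{n(z-1)}$ for $r=0,1,2$. They are $1$, $0$, $-1/n$ at $z^n$, and $1$, $-1/n$, $-1/n+2/n^2$ at $z^{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Put $\eta=L^4/n$, so that $R_k=1+O(\eta)$. Define
\[
y_k=1+\sum_{j\ge k}f_j,\qquad\delta_k=f_k-\ln y_k,\qquad t_k=\ln\frac{n+1}{y_k}.
\]

\emph{Part (a).} By Eq.~(\ref{eq:exact}), $S_k=ce^{f_k}/R_k$ and $S_k-S_{k+1}=w_kS_k=cf_k/R_k$. Summation gives
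\begin{equation}
\frac{e^{f_k}}{R_k}=\sum_{j\ge k}\frac{f_j}{R_j}+\frac{S_*}{c}.
\label{eq:tele}
\end{equation}
The last term is
\begin{equation}
\frac{S_*}c=\frac{e^{f_K}-f_K}{R_K}=\frac{1+O(L^2/n^2)}{R_K}
\label{eq:end}
\end{equation}
if $K$ is finite, and it is $\lim_k1/R_k$ if $K=\infty$. In both cases it equals $1+O(\eta)$. Thus $e^{f_k}=y_k(1+O(\eta))$, that is, $\delta_k=O(\eta)$. For $k>K$ we have $\delta_k=0$. This proves (a).

\emph{Part (b).} Put $\omega_j=-\ln(1-w_j)$ and $\sigma_k=\sum_{j<k}\omega_j=-\ln S_k$. Part (a) and Eq.~(\ref{eq:exact}) give
\begin{equation}
f_k=L-t_k+O(\eta),\qquad\sigma_k=t_k+O(\eta),\qquad\sum_j\omega_j=L+O(\eta).
\label{eq:time}
\end{equation}
Since $f_j=y_j-y_{j+1}$, we also have
\[
\sum_j(1+f_j^2)w_j^2\le C\sum_jf_je^{-3f_j/2}\le C\sum_j\frac{y_j-y_{j+1}}{y_j^{3/2}}=O(1).
\]
Differentiating $\ln H_k$ and using $w_j/(1-w_j)=\omega_j+O(w_j^2)$, we find
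\begin{align}
a_k&=-f_k+\sum_{j<k}\frac{(f_j-1)w_j}{1-w_j}
=-f_k+\sum_{j<k}(f_j-1)\omega_j+O(1),\label{eq:a}\\
b_k&=-\sum_{j<k}\Big[\frac{f_j(f_j-2)w_j}{1-w_j}+\frac{(f_j-1)^2w_j^2}{(1-w_j)^2}\Big]\nonumber\\
&=-\sum_{j<k}f_j(f_j-2)\omega_j+O(1).\label{eq:b}
\end{align}
The same formulas hold for $a_*$ and $b_*$, with sums over all $j$ and without the term $-f_k$. Now $\sum_j\sigma_j\omega_j=\frac12(\sum_j\omega_j)^2-\frac12\sum_j\omega_j^2$, so Eq.~(\ref{eq:time}) yields
\[
a_*=\sum_j(L-1-\sigma_j)\omega_j+O(1)=\tfrac12L^2-L+O(1).
\]
For finite $K$, both $a_K-a_*$ and $b_K-b_*$ are $O(f_K)=O(L/n)$. For $K=\infty$, we have $a_k\to a_*$ and $b_k\to b_*$. Lemma~\ref{lem:expand} and Eq.~(\ref{eq:end}), or its limiting form, therefore give
\[
\frac qc=\frac{S_*}{c}R_*=1+\frac{a_*}n+O(L^6n^{-3/2}).
\]
Since $1/c=n+q/c$, this proves (b).

\emph{The leading term of $\delta_k$.} For $j\le k$ we have $f_j=L+O(1+t_k)$, and $t_k=O(L)$. Equations~(\ref{eq:time})--(\ref{eq:b}) give
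\[
a_k=L(t_k-1)+O\big((1+t_k)^2\big),\qquad b_k=-L^2t_k+O\big(L(1+t_k)^2\big).
\]
With $\chi(t)=(t-1)^2-t$, Lemma~\ref{lem:expand} becomes
\begin{equation}
\ln R_k=-\frac{L^2}{2n}\chi(t_k)+O\Big(\frac{L(1+t_k)^3}{n}\Big).
\label{eq:lnR}
\end{equation}
Dividing Eq.~(\ref{eq:tele}) by $y_k$ and taking logarithms, we get
\begin{equation}
\delta_k=\ln R_k-\frac1{y_k}\sum_{j\ge k}f_j\ln R_j+O\Big(\eta^2+\frac\eta{y_k}\Big).
\label{eq:delta0}
\end{equation}
A sum weighted by $f_j=y_j-y_{j+1}$ is a Riemann sum of mesh at most $2L$ in the variable $y=(n+1)e^{-t}$. Let $\psi$ be any of $\chi(t)$, $(1+t)^3$, $t-\frac12$ and $|t-\frac12|$. Its variation on $[0,\ln(n+1)]$ is $O(L^3)$, and so
\begin{equation}
\sum_{j\ge k}f_j\psi(t_j)=(n+1)\int_{t_k}^\infty\psi(t)e^{-t}dt+O(L^4).
\label{eq:riemann}
\end{equation}

Let $k_1$ be the first index with $y_{k_1}<n/L^5$. Then $t_{k_1}=5\ln L+o(1)$, and $f_k=L+O(\ln L)$ for $k<k_1$. Note that
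\[
e^t\int_t^\infty\chi(s)e^{-s}ds-\chi(t)=\chi'(t)+\chi''(t)=2t-1 .
\]
Inserting Eqs.~(\ref{eq:lnR}) and (\ref{eq:riemann}) into Eq.~(\ref{eq:delta0}), we obtain for $k<k_1$
\begin{align*}
\delta_k&=\frac{L^2}n\Big(t_k-\frac12\Big)+O\Big(\frac{L(1+t_k)^3}n\Big)\\
&=\frac Lnf_k\Big(t_k-\frac12\Big)+O\Big(\frac{f_k(1+t_k)^3}n\Big).
\end{align*}
We sum this over $k<k_1$ by applying Eq.~(\ref{eq:riemann}) at $1$ and at $k_1$. The integrals of $t-\frac12$ and $|t-\frac12|$ against $e^{-t}dt$ on $(0,\infty)$ are $\frac12$ and $2e^{-1/2}-\frac12$. Hence
\begin{equation}
\sum_{k<k_1}\delta_k=\frac L2+O(1),\qquad
\sum_{k<k_1}|\delta_k|=\Big(\frac2{\sqrt e}-\frac12\Big)L+O(1).
\label{eq:sums}
\end{equation}

\emph{Comparison below $k_1$.} The map $F(x)=x-\ln x$ sends $[1,\infty)$ into itself. It is increasing and $1$-Lipschitz there, and all its orbits decrease to $1$. We have $y_{k+1}=F(y_k)-\delta_k$. Let $x_k$ be the orbit in Eq.~(\ref{eq:poisson}) with $\lambda=n-\beta L$, where $\beta$ is $0$ or $\frac12$. The difference $D_k=x_k-y_k$ satisfies $D_1=-\beta L$ and
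\begin{equation}
D_{k+1}-D_k=f_k-\ln x_k=\delta_k-\ln(x_k/y_k).
\label{eq:D}
\end{equation}
The Lipschitz property and Eq.~(\ref{eq:sums}) give $D_k=O(L)$ for $k\le k_1$. Consequently,
\[
\sum_{k<k_1}\Big|\ln\frac{x_k}{y_k}\Big|\le C\sum_{k<k_1}\frac{f_k}{y_k}\le Ct_{k_1}=O(\ln L).
\]
It follows that $\sup_{k<k_1}|f_k-\ln x_k|\to0$, and that
\begin{equation}
\begin{aligned}
D_{k_1}&=\big(\tfrac12-\beta\big)L+O(\ln L),\\
\sum_{k<k_1}|f_k-\ln x_k|&=\big(2e^{-1/2}-\tfrac12\big)L+O(\ln L).
\end{aligned}
\label{eq:bulk}
\end{equation}

\emph{Comparison above $k_1$.} Let $z_k$, $k\ge k_1$, be the orbit of $F$ with $z_{k_1}=y_{k_1}$, and put $k_2=k_1+\lceil3n/L^5\rceil$. The orbit loses at least $\ln2$ per step while it exceeds $2$. Afterwards, $z_k-1$ is at least halved at each step. So $z_{k_2}=1+o(1)$. The number $\ln(z_k/y_k)$ has the sign of $z_k-y_k$ and is no larger in modulus, whence
\[
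|z_{k+1}-y_{k+1}|\le|z_k-y_k|-|\ln(z_k/y_k)|+|\delta_k| .
\]
Summing this inequality gives
\[
|z_{k_2}-y_{k_2}|+\sum_{k_1\le k<k_2}|\ln(z_k/y_k)|\le\sum_{k_1\le k<k_2}|\delta_k|=O(1/L).
\]
Moreover, $\sum_{k\ge k_2}(f_k+\ln z_k)=y_{k_2}+z_{k_2}-2=o(1)$. Altogether,
\begin{equation}
\sum_{k\ge k_1}|f_k-\ln z_k|=o(1).
\label{eq:tail}
\end{equation}

\emph{Part (c).} Take $\beta=0$. Then $x_{k_1}>z_{k_1}$, so $x_k\ge z_k$ for all $k\ge k_1$, and
\[
\sum_{k\ge k_1}|\ln x_k-\ln z_k|=x_{k_1}-z_{k_1}=\tfrac12L+O(\ln L).
\]
With Eqs.~(\ref{eq:bulk}) and (\ref{eq:tail}), this gives $\sum_k|f_k-\phi_k(n)|=2L/\sqrt e+O(\ln L)$, which is (c).

\emph{Part (d).} Consider two orbits $\overline x_k\ge\underline x_k>1$ of $F$, with gap $d_k=\overline x_k-\underline x_k$. The mean value theorem gives
\[
d_k(1-1/\underline x_k)\le d_{k+1}\le d_k(1-1/\overline x_k).
\]
It also gives, along any orbit,
\[
(1-1/x_{k+1})\ln x_k\le\ln x_{k+1}\le(1-1/x_k)\ln x_k .
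\]
Hence $d_k/\ln\underline x_k$ is nondecreasing, and $d_{k+1}/\ln\overline x_k$ is nonincreasing.

Take $\beta=\frac12$ and apply the second property to the orbits $x_k$ and $z_k$ from $k_1$ on. By Eq.~(\ref{eq:bulk}), $d_{k_1+1}\le d_{k_1}=O(\ln L)$, while $\ln\overline x_{k_1}\sim L$. So $d_{k+1}\le o(1)\ln\overline x_k\le o(1)\,\overline x_{k+1}$ uniformly in $k\ge k_1$, where we used $F(x)\ge\ln x$. Thus $\sup_{k\ge k_1}|\ln(x_k/z_k)|\to0$. Together with Eq.~(\ref{eq:tail}) and the estimate below $k_1$, this proves the first claim.

For the second claim, start the orbits at $\overline x_1=n+1$ and $\underline x_1=n+1-L/2$. The first property gives $d_k\ge\frac12\ln\underline x_k$ for all $k$. Since $F(4)>2$, some $\underline x_k$ lies in $[2,4]$. At this index,
\[
\phi_k(n)-\phi_k(n-L/2)\ge\ln\Big(1+\frac{\ln\underline x_k}{2\underline x_k}\Big)\ge\ln\Big(1+\frac{\ln2}4\Big)>0.159 .
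\]
The second claim now follows from the first.
\end{proof}

This settles the large-$n$ behavior asked about in Ref.~\cite{baek}. By (a), $np_k=\ln n+O(1)$ up to any fixed quantile $u<1$, so $\vec p_{\rm NE}$ becomes uniform on the first $n/\ln n$ numbers. By (b),
\[
1-nW_{\rm NE}=\frac{1+o(1)}{n}.
\]
For comparison, the formula for $q$ in Eq.~(\ref{eq:exact}) holds for any strategy. It shows that the uniform strategy on $n$ numbers leaves no winner with probability at most $(1-e^{-1})^n/\pi_n$. The conflict between group and individual interests found in Ref.~\cite{baek} therefore persists for all large $n$, although its cost vanishes and $nW_{\rm NE}\to1$.

\section{Discussion}

We have described the symmetric equilibria of the LUPI game in large populations without assuming a Poisson number of players. With unrestricted numbers, a population of size $N$ finds its winner where the strategy has height about $\ln N/N$, and this makes the quantile function of the strategy a Lorenz curve of the population law. For a fixed population we have followed the strategy through its cutoff and found the leading error of the Poisson approximation. The results hold for every symmetric equilibrium, so they do not depend on uniqueness. They say nothing about asymmetric equilibria.

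The theorems also bear on tests of equilibrium against data. Replacing a fixed population by a Poisson one costs only $O(\ln n/n)$ in total variation. Fluctuations of order $n/\ln n$, however, change the second-order profile, and those of order $n$ change the limit shape. The lottery of Ref.~\cite{ostling} had about $5\times10^4$ entries per day, for which $n/\ln n$ is less than a tenth of the mean. Moreover, by Corollary~\ref{cor:shape}, no decreasing limit shape can be excluded as an equilibrium without information about the population law. This does not explain the exponential histograms of Ref.~\cite{pigolotti}, where the number of bids was announced in advance. Finally, the error bounds for general population laws decay only logarithmically, so numerical solutions remain necessary for small games.

\end{document}
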